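# Which manifolds have a well behaved Diffusion Maps embedding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the finite dimensional Diffusion Maps (DM) embedding of a closed manifold with Ricci curvature bounded below has controlled reach. The deciding quantity is the integrated volume deficit $\mathcal D(x,r)=\int_0^r\big(1-\mathrm{Vol}\,B(x,s)/V_\kappa(s)\big)\,ds/s$, where $V_\kappa$ is the comparison volume. Suppose that balls much larger than $\sqrt t$ have almost Euclidean volume, and that at least a large multiple of $\mathrm{Vol}(M)\,t^{-d/2}$ eigenfunctions are kept. Then the Jacobian of DM at $x$ is $\exp\big(-(2+o(1))\mathcal D(x,\sqrt t)+o(1)\big)$, and the reach $\tau$ of the image satisfies

$$\Big(\frac2{\sqrt3}-o(1)\Big)e^{-C\mathcal D}\le\frac{\tau}{\sqrt t}\le\min\Big\{\frac2{\sqrt3}+o(1),\ Ce^{-c\mathcal D}\Big\},\qquad \mathcal D=\sup_x\mathcal D(x,\sqrt t).$$

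For a noncollapsed family of manifolds, three properties are equivalent: a uniform bound on $\mathcal D$, uniformly bounded distortion of DM, and reach of order $\sqrt t$ for all small $t$. No upper curvature bound, injectivity radius bound or extrinsic regularity is assumed.

## 1 Introduction

Diffusion Maps (DM) [15] represents a manifold by its Laplace eigenfunctions, damped according to a diffusion time $t$. Bérard, Besson and Gallot [8] proved that the full map is an embedding that becomes isometric as $t\to0$. Under lower bounds on Ricci curvature and injectivity radius and an upper bound on volume, Bates [7] showed that a bounded number of eigenfunctions gives an embedding. Portegies [32] showed that it can be made almost isometric.

In data analysis the embedding is usually a first step. Tangent spaces or homology are then estimated from the embedded points, and the guarantees for these tasks depend on the reach of the image [1, 30]. The convergence of the sample eigenvectors has been studied in depth (see [21] and its references), but it says nothing about this reach.

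Bo and Meilă [9] asked whether DM takes well behaved manifolds to well behaved manifolds. Their class has two-sided curvature bounds, a lower bound on reach, and bounds on higher derivatives of parametrizations and Christoffel symbols. They bound the reach of the image from below under a further inequality $(*)$, which relates the curvature of the image to $t$. They verify $(*)$ numerically for the round sphere.

Other second order results concern a fixed smooth metric or require uniform control of the metric in charts. Wang and Zhu [34] computed the small-time behavior of the second derivatives of the heat kernel embedding. Feng, Yao and Adler [20] found a universal limit for the reach of the embedding with a sharp spectral cutoff. Petersen, Wei and Ye [31] obtained curvature bounds for a different embedding from Hölder bounds in harmonic coordinates. Without such control, DM is known to be almost isometric in an integral sense [3], and harmonic charts and eigenmaps are bi-Hölder in almost Euclidean regions [13, 22].

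This paper answers the question of [9] for the reach and the distortion, by a necessary and sufficient condition. The defect in the Bishop–Gromov inequality must be summable over scales, uniformly in the center. One consequence is that, in a noncollapsed class with a lower Ricci bound, a lower bound on the *first* derivative of DM forces a bound on the *curvature* of its image at all small times. On the class of Portegies the reach is $(1+o(1))\,2\sqrt{t/3}$ uniformly, so $(*)$ is never needed.

Section 2 states the assumptions. Section 3 relates the volume deficit to harmonic coordinates. Section 4 proves the estimates for DM (Theorem 9), and Section 5 proves the characterization (Theorem 12).

## 2 Background, challenges and assumptions

### 2.1 Manifolds and the Diffusion Map

Throughout, $(M,g)$ is a smooth, closed, connected Riemannian manifold of dimension $d\ge2$, with $\mathrm{Ric}\ge-(d-1)\kappa$ and $\kappa\ge0$. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$, let $(e_i)$ be any orthonormal eigenbasis, and let $K(t,x,z)$ be the heat kernel. As in [9, 32], the Diffusion Map is

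$$\varphi(x)=\varphi_{t,m}(x)=(2t)^{\frac{d+2}4}\sqrt2\,(4\pi)^{\frac d4}\big(e^{-\lambda_it}e_i(x)\big)_{i=1}^m .$$

Its Jacobian is $J\varphi(x)=\det(d\varphi_x^Td\varphi_x)^{1/2}$.

**Definition (Reach).** The reach $\tau$ of $\varphi(M)$ is the supremum of the $r$ such that each point within distance $r$ of $\varphi(M)$ has a unique nearest point on it. If $\varphi$ is an embedding, then by [19, Theorem 4.18]

$$\frac1\tau=\sup_{x\ne z}q(x,z),\qquad q(x,z)=\frac{2\,\mathrm{dist}\big(\varphi(z)-\varphi(x),\,d\varphi_x(T_xM)\big)}{|\varphi(z)-\varphi(x)|^2}.\tag{1}$$

**Definition (Volume deficit).** Let $V_\kappa(r)$ be the volume of an $r$-ball in the simply connected space of constant curvature $-\kappa$. Put

$$\theta(x,r)=1-\frac{\mathrm{Vol}\,B(x,r)}{V_\kappa(r)},\qquad \mathcal D(x,r)=\int_0^r\theta(x,s)\frac{ds}s,\qquad \mathcal D_M(r)=\sup_x\mathcal D(x,r).$$

By Bishop–Gromov, $\theta$ takes values in $[0,1)$ and is nondecreasing in $r$. Hence

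$$\theta(x,r)\log(1/r)\le\mathcal D_M(1)\qquad(0<r<1).\tag{2}$$

The difficulty is that (1) involves second derivatives at every point. A lower Ricci bound controls the Hessians of eigenfunctions only in $L^2$.

### 2.2 Assumptions

The following assumptions involve a small parameter $\delta>0$. They are in force in Sections 3 and 4.

**Assumption 1 (Curvature).** $\kappa t\le\delta$.

**Assumption 2 (Volume).** $\theta(z,\sqrt t/\delta)\le\delta$ for all $z\in M$.

By (2), any bound on $\mathcal D_M(1)$ gives Assumption 2 for small $t$. The assumption itself allows $\mathcal D_M(\sqrt t)$ to be arbitrarily large.

**Assumption 3 (Truncation).** $\lambda_{m+1}t\ge1/\delta$.

Replacing $g$ by $g/t$ divides $\varphi$ by $\sqrt t$ and makes the diffusion time $1$. We therefore take $t=1$ in the proofs.

Constants $C,c>0$ depend only on $d$ unless stated otherwise. We write $o(1)$ for a quantity that tends to $0$ with $\delta$, uniformly in $M$, $m$, the base point and the scale. Such a claim can be checked along an arbitrary sequence of examples with $\delta_n\to0$. For matrices, $|\cdot|$ is the Frobenius norm, $\|\cdot\|$ is the operator norm, and $A:B=\mathrm{tr}(A^TB)$.

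### 2.3 Direct consequences of the assumptions

The first lemma collects published results.

**Lemma 1 (Convergence).** Let $(M_n,x_n)$ have $\kappa_n\to0$, and let all unit balls have volume at least $v>0$. A subsequence converges in the pointed Gromov–Hausdorff sense to a space $(Y,o)$, and the following hold.

* (a) The volumes converge to Hausdorff measure. If $\theta(x_n,R)\to0$ for every $R$, then $Y=\mathbb R^d$ [12, 16].
* (b) The heat kernels converge locally uniformly [4, 17].
* (c) If $f_n$ and $\Delta f_n$ are uniformly bounded on $B(x_n,R)$, then the $f_n$ are uniformly Lipschitz on smaller balls [25]. On those balls a subsequence converges uniformly and strongly in $H^{1,2}$, and the Laplacians converge weakly [2]. In particular, inner products of gradients converge in $L^1$.
* (d) If $Y=\mathbb R^d$, then on each ball the coordinate functions are limits of harmonic functions [2, 16].

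The second lemma is standard elliptic theory, and is derived in Appendix A.1. We write $\mathrm{avg}_B$ for the mean over $B$.

**Lemma 2 (Elliptic estimates).** Suppose that $\kappa\le1$, $\mathrm{diam}\,M\ge100$, and all unit balls have volume at least $v$. Let $B_R=B(x,R)$ with $\frac12\le R\le4$, and let $p=1+1/d$. For smooth $f$, with $C=C(d,v)$:

* (a) $\|f\|_{L^p(B_{R/2})}\le C\|f\|_{L^1(B_R)}+C\|\Delta f\|_{L^1(B_R)}$.
* (b) $\inf_{\alpha\in\mathbb R}\mathrm{avg}_{B_s}|f-\alpha|\le Cs\|f\|_{L^1(B_R)}+Cs^{-d}\|\Delta f\|_{L^1(B_R)}$ for $s\le R/2$.
* (c) $\sup_{B_{R/2}}f\le C\|f\|_{L^1(B_R)}+C\sup_{B_R}(\Delta f)_-$.

**Lemma 3 (DM at unit scale).** Let $t=1$ and $\kappa\le1$, and let all unit balls have volume at least $v$. Put $c_d^2=4(8\pi)^{d/2}$. For $F=\langle\xi,\varphi\rangle$ with $\xi\in\mathbb R^m$, and with $C=C(d,v)$,

$$|F|+|\nabla F|+|\Delta F|+|\nabla\Delta F|\le C|\xi|,\tag{3}$$

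$$\big|\langle\varphi(z),\varphi(z')\rangle-c_d^2K(2,z,z')\big|\le C\big(e^{-\lambda_{m+1}}+1/\mathrm{Vol}\,M\big).\tag{4}$$

Under Assumptions 1–3, uniformly in $z,z'\in M$,

$$\langle\varphi(z),\varphi(z')\rangle=4e^{-\mathrm{dist}(z,z')^2/8}+o(1).\tag{5}$$

*Proof.* We have $F=c_de^\Delta f$ with $\|f\|_2=|\xi|$. By [28], $K(s,z,z')\le Cs^{-d/2}e^{-\mathrm{dist}(z,z')^2/5s}$ for $s\le2$, so $e^{\Delta/4}:L^2\to L^\infty$ is bounded. The operator $\nabla e^{\Delta/4}$ is bounded on $L^\infty$ [6], and $\Delta e^{\Delta/2}$ is bounded on $L^2$. This gives (3).

Inequality (4) follows from Cauchy–Schwarz and $\sum_{i>m}e^{-2\lambda_i}e_i(z)^2\le e^{-\lambda_{m+1}}K(1,z,z)$. Under the assumptions its right side is $o(1)$. Then (5) follows from Lemma 1(a,b) at bounded distances and from the Gaussian bound at large distances. ∎

The Gaussian bound also gives $\#\{i:\lambda_i<1/\delta\}\le e\sum_ie^{-\delta\lambda_i}\le C\delta^{-d/2}\mathrm{Vol}\,M$. For general $t$, Assumption 3 thus follows from the other two as soon as

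$$m\ge C\,\mathrm{Vol}(M)\,(\delta t)^{-d/2}.\tag{6}$$

### 2.4 Plan of the proof

We follow a harmonic chart down a geometric sequence of scales. A number $\gamma_j$, defined in (11), measures how the volume density in this chart changes between scales $j$ and $j+1$. We compute it in four ways.

| $\gamma_j$ is compared with | This controls |
|---|---|
| the change in the normalization of the chart | the Jacobian |
| the volume deficit at scale $j$ | $\mathcal D$ |
| the nonnegative term in Bochner's formula | the oscillation of the metric, and so the reach from below |
| the trace of the map that updates Hessians | the reach from above |

Renormalizing harmonic charts at each scale is an idea of Cheeger and Naber [14]. One-sided estimates that keep such charts nondegenerate by summing over scales appear in [10, 13, 26]. Our second order iteration follows Caffarelli [11]. The role of summable mean oscillation is taken from Dong and Kim [18], and the view of Taylor coefficients as a linear system across scales from Maz'ya and McOwen [29].

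## 3 Harmonic coordinates and the volume deficit

Fix $x\in M$, and write $\rho=\mathrm{dist}(x,\cdot)$ and $\mathcal D=\mathcal D(x,1)$.

### 3.1 A chart at every scale

The next lemma is a form of the transformation and canonical Reifenberg theorems of [13]. Appendix A.2 gives the short proof of this form.

**Lemma 4.** There is a harmonic map $u:B(x,100)\to\mathbb R^d$ with $u(x)=0$ that maps $B(x,10)$ diffeomorphically onto an open set and has the following property. Let $a=(\langle\nabla u^i,\nabla u^k\rangle)_{i,k}$ and $A_r=\mathrm{avg}_{B(x,r)}a$. Then $A_1=I$. Moreover, if $\delta_n\to0$ and $r_n\in(0,1]$, the maps $r_n^{-1}A_{r_n}^{-1/2}u_n$ on $(M_n,r_n^{-2}g_n,x_n)$ subconverge on the ball of radius $50$ to a linear isometry of $\mathbb R^d$.

Let $\sigma\in(0,1/40)$ depend only on $d$. It is fixed by two smallness requirements below, in which constants named $C_0$ do not depend on $\sigma$. Put $r_j=\sigma^j$, $B_j(R)=B(x,Rr_j)$ and $\rho_j=\rho/r_j$.

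**At scale $j$, the Laplacian $\Delta$ and the volume $dv$ are those of $r_j^{-2}g$.** We drop the index $j$ when only one scale is involved. Starting from $T_0=I$, define

$$y_j=r_j^{-1}T_ju,\quad a_j=T_jaT_j^T=I+b_j,\quad S_j=(\mathrm{avg}_{B_j(\sigma)}a_j)^{-1/2},\quad T_{j+1}=S_jT_j .$$

Then $a_j$ is the inverse metric tensor in the coordinates $y_j$, and its mean over $B_j(1)$ is $I$. Put

$$\omega_j=\kappa r_j^2+\int_{B_j(10)}|b_j|\,dv,\qquad\Omega_j=\sum_{i<j}\omega_i,\qquad\Omega=\sum_{i\ge0}\omega_i .$$

The sum $\Omega$ is finite, because $a$ is smooth and $a(x)$ is invertible. The map $y_j$ differs from $r_j^{-1}A_{r_j}^{-1/2}u$ by an orthogonal matrix. So Lemmas 4 and 1(c) give, uniformly in $j$,

$$|y_j|=\rho_j+o(1)\ \text{ and }\ |b_j|\le C\ \text{ on }B_j(10),\qquad\omega_j=o(1),\qquad|S_j-I|\le C\omega_j.\tag{7}$$

Since $y_j$ is an open map, the image of $B_j(10)$ contains $\{|y|\le9\}$.

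Let $\Delta_0$ and $D$ denote the Euclidean Laplacian and derivative, and let $J=(\det a_j)^{1/2}$. For $f\in C_c^\infty(\{|y|<9\})$, we regard $f(y)$ as a function on $B_j(10)$. The coordinates are harmonic, so

$$\Delta f=\Delta_0f+b:D^2f,\qquad\int fJ\,dv=\int f\,dy,\qquad J=1+\tfrac12\mathrm{tr}\,b+O(|b|^2).\tag{8}$$

Bochner's formula, applied to each $\langle\xi,y\rangle$, shows that the matrix $\Delta b+C\kappa r_j^2I$ is positive semidefinite. Hence

$$|\Delta b|\le\Delta\,\mathrm{tr}\,b+C\kappa r_j^2\quad\text{on }B_j(10).\tag{9}$$

**Lemma 5.** On $B_j(2)$ we have $a_j\le(1+C\omega_j)I$. With $h_j=\rho_j^2-|y_j|^2$,

$$\int_{B_j(2)}|b_j|^2dv=o(1)\,\omega_j,\qquad\sum_j\int_{B_j(2)}h_j^2\,dv=o(1)\,\Omega.\tag{10}$$

*Proof.* The first claim is Lemma 2(c) applied to $\xi^Tb\,\xi$. Next, multiply (9) by a cutoff $\chi(y)\ge0$ equal to $1$ on $\{|y|\le5\}$, and integrate by parts. This gives $\int_{B_j(4)}|\Delta b|\le C\omega_j$. Since $b$ is bounded, Lemma 2(a) yields

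$$\int_{B_j(2)}|b|^2\le C\int_{B_j(2)}|b|^p\le C\omega_j^p=o(1)\,\omega_j.$$

Since $\sup|h_j|=o(1)$, it remains to prove $\sum_j\int_{B_j(2)}\big|\rho_j-|y_j|\big|\,dv\le C\Omega$. The first claim gives $|y_j|\le(1+C\omega_j)\rho_j$, which handles one sign.

For the other sign, bound $\rho_j$ by the length of the coordinate segment from $0$ to $y_j$. As $a_j$ is bounded, $(\|a_j^{-1/2}\|-1)_+J\le C|b_j|$. Polar coordinates then give

$$\int_{|y|\le3}(\rho_j-|y|)_+\,dy\le C\int_{|y|\le3}\frac{(\|a_j^{-1/2}\|-1)_+}{|y|^{d-1}}\,dy\le C\int_{B_j(4)}\frac{|b_j|}{|y_j|^{d-1}}\,dv .$$

Replacing $dy$ by $dv$ on the left costs at most $C\omega_j$.

Split the last integral into the shells $B_i(4)\setminus B_{i+1}(4)$, $i\ge j$. With $U=T_jT_i^{-1}$ we have $y_j=\sigma^{i-j}Uy_i$ and $a_j=Ua_iU^T$. By (7),

$$\|U^{\pm1}\|\le(1+o(1))^{i-j},\qquad|U-I|\le C(1+o(1))^{i-j}(\omega_j+\dots+\omega_i).$$

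On shell $i$ we have $|y_i|\ge\sigma$. That shell therefore contributes at most $C(2\sigma)^{i-j}(\omega_j+\dots+\omega_i)$. The sum over all $i\ge j\ge0$ is at most $C\Omega$. ∎

### 3.2 Bounds on the Jacobian and on the oscillation of the metric

Fix a smooth radial probability density $\psi$ on $\mathbb R^d$ that is positive exactly on the open unit ball. Put $\psi_\sigma=\sigma^{-d}\psi(\cdot/\sigma)$ and $\nu=\psi-\psi_\sigma$.

The integral of $\nu$ over $\{|y|<s\}$ is negative for $0<s<1$ and zero for $s\ge1$. So $\nu=\Delta_0\eta$ for a smooth radial $\eta$ that is positive on the open unit ball and zero outside it. Define

$$\gamma_j=-\int\nu(y_j)\,dv=\int\nu(y_j)\,(J-1)\,dv.\tag{11}$$

In the coordinates $y_j$, the density $\psi$ of the next scale is $\psi^+=(\det S_j)\,\psi_\sigma(S_j\,\cdot)$. By (7), $\|\psi^+-\psi_\sigma\|_{C^2}\le C\omega_j$.

**Proposition 6.** Let $\Gamma=-\frac12\log\det a(x)$. Then

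$$\Omega\le C\mathcal D+o(1),\qquad\Gamma=2\mathcal D+o(1)(1+\mathcal D),\qquad\sum_j\gamma_j=2\mathcal D+o(1)(1+\mathcal D).$$

*Proof.* Write $\approx$ for equality up to $o(1)(1+\Omega)$.

*Step 1: $\sum\gamma_j\approx\Gamma$.* Let $v_j=\int\psi(y_j)\,dv=1+O(\omega_j)$. At scale $j$ we have $\int\psi^+dv=(\det S_j)v_{j+1}$, and this is also $1+O(\omega_j)$. Moreover,

$$\int(\psi^+-\psi_\sigma)\,dv=\int(\psi^+-\psi_\sigma)(1-J)\,dv=O(\omega_j^2).$$

Hence $\gamma_j=\log\det S_j+v_{j+1}-v_j+O(\omega_j^2)$. Sum over $j$, and use $\det T_j=(\det A_{r_j})^{-1/2}\to e^\Gamma$.

*Step 2: $\sum\gamma_j\approx2\mathcal D$.* Put

$$\pi_j=\kappa r_j^2+\int_0^3|\theta(x,sr_j)-\theta(x,r_j)|\,ds.$$

Monotonicity gives $\sum_j|\theta(x,sr_j)-\theta(x,r_j)|\le C(1+|\log s|)\,\theta(x,3)$, so $\sum\pi_j=o(1)$.

For a fixed smooth $f$ supported in $[0,3]$, the formula $\int f(\rho_j)\,dv=-\int f'(s)\,\mathrm{Vol}\,B_j(s)\,ds$ gives

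$$\int f(\rho_j)\,dv=(1-\theta(x,r_j))\int_{\mathbb R^d}f(|y|)\,dy+O(\pi_j).\tag{12}$$

By Laplacian comparison, $\mu=2d+C\kappa r_j^2-\Delta\rho_j^2$ is a nonnegative measure on $B_j(10)$. Take a cutoff $\chi\ge0$ equal to $1$ on $[0,2]$ and supported in $[0,3]$. Then

$$\mu(B_j(2))\le\int\big(2d\chi(\rho_j)+2\rho_j\chi'(\rho_j)\big)\,dv+C\kappa r_j^2\le C\pi_j.\tag{13}$$

The last step uses (12), where the Euclidean integral vanishes.

Now regard $\nu$ as a function of $s=|y|$. Define $\beta$ and $f$ by

$$\beta'(s)=\tfrac12s^{-d-1}\int_0^s\nu'(s')\,s'^{\,d}\,ds',\qquad\beta(1)=0,\qquad f=\nu-4\beta .$$

Both functions are smooth and even. They vanish for $s\ge1$, because $\int\nu\,dy=0$. From $\beta''+(d+1)\beta'/s=\nu'/(2s)$ we get $f'(s)/(2s)=\Delta_0\beta$. Integration by parts gives $\int\beta\,dy=-\frac12\int\nu\log|y|\,dy=-\frac12\log(1/\sigma)$. Hence $\int f\,dy=2\log(1/\sigma)$.

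Taylor expansion of $f$ in the variable $s^2$ gives

$$f(\rho_j)=f(|y|)+h\,\Delta_0\beta(y)+O(h^2)\quad\text{on }B_j(2).$$

As a distribution, $\Delta h=-2\,\mathrm{tr}\,b-\mu+C\kappa r_j^2$. Using (8), (10), (13) and $\sup|h|=o(1)$, we obtain

$$\int h\,\Delta_0\beta\,dv=\int h\,\Delta\beta\,dv+o(1)\omega_j=4\int\beta\,(1-J)\,dv+O(\pi_j)+o(1)\omega_j .$$

Also $\int f(|y|)\,dv=\int f\,dy+\int f(|y|)(1-J)\,dv$, and $f+4\beta=\nu$. Therefore

$$\int f(\rho_j)\,dv-\int f\,dy=-\gamma_j+O\Big(\pi_j+\int_{B_j(2)}h^2\,dv\Big)+o(1)\omega_j .$$

By (12), the left side is $-2\log(1/\sigma)\,\theta(x,r_j)+O(\pi_j)$. By monotonicity, $\log(1/\sigma)\sum_j\theta(x,r_j)=\mathcal D+o(1)$. Summing over $j$ and using (10) completes the step.

*Step 3: the oscillation.* By (8), (10) and (11),

$$\int\eta\,\Delta\,\mathrm{tr}\,b\,dv=\int(\nu+b:D^2\eta)\,\mathrm{tr}\,b\,dv=2\gamma_j+o(1)\omega_j .$$

Since $\eta\ge c$ on $B_j(1/2)$, inequality (9) gives

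$$c\int_{B_j(1/2)}|\Delta b|\,dv\le2\gamma_j+o(1)\omega_j+C\kappa r_j^2 .$$

We have $b_{j+1}=S_j(b_j-\mathrm{avg}_{B_j(\sigma)}b_j)S_j$. So Lemma 2(b), with $R=1/2$ and $s=10\sigma$, yields

$$\omega_{j+1}\le C_0\sigma\,\omega_j+C\int_{B_j(1/2)}|\Delta b|\,dv .$$

Require $C_0\sigma\le1/2$, and sum over $j$. By Step 2, $\Omega\le C\mathcal D+o(1)(1+\Omega)$. Since $\Omega$ is finite, the last term can be absorbed. Steps 1 and 2 then give the other two claims. ∎

### 3.3 Estimate of second order derivatives

Let $F=\langle\xi,\varphi\rangle$. Let $P_j$ be the polynomial of degree at most two in $u$ for which $F-P_j$ and its first two $y_j$-derivatives have zero mean against $\psi(y_j)\,dy_j$. Integration by parts shows that this projection is bounded for the supremum norm at scale $j$. Put

$$R_j=r_j^{-2}(F-P_j),\qquad N_j=\sup_{B_j(10)}|R_j|,\qquad Q_j=r_j^{-2}D^2_{y_j}P_j,\qquad Q_j^+=r_j^{-2}D^2_{y_j}P_{j+1}.$$

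Then $Q_{j+1}=S_j^{-1}Q_j^+S_j^{-1}$. By (3), $N_0+|Q_0|\le C|\xi|$.

**Lemma 7.** There are linear maps $\mathcal A_j$ on symmetric matrices, independent of $\xi$, with $\|\mathcal A_j\|\le C\omega_j$ and $\mathrm{tr}\,\mathcal A_j=\gamma_j$, such that

$$N_{j+1}\le\tfrac14N_j+o(1)|Q_j|+Cr_j|\xi|,\tag{14}$$

$$Q_j^+=Q_j+\mathcal A_jQ_j+O\big(\omega_jN_j+\omega_j^2|Q_j|+r_j|\xi|\big).\tag{15}$$

In particular,

$$|Q_{j+1}-Q_j|\le C\omega_j(|Q_j|+N_j)+Cr_j|\xi|.\tag{16}$$

*Proof.* By (3) and (8), there is a constant $\alpha_j$ such that on $B_j(10)$

$$\Delta R_j=\alpha_j-b_j:Q_j+O(r_j|\xi|).\tag{17}$$

Testing against $\psi(y_j)$ gives $|\alpha_j|\le C_0(N_j+\omega_j|Q_j|+r_j|\xi|)$.

To prove (14), take any sequence of examples and scales with $\delta_n\to0$. Normalize $\xi$ so that $N_j+|Q_j|+r_j|\xi|=1$. Along a subsequence, $N_j\to N$ and $r_j|\xi|\to r$.

By (7), (17) and Lemma 1(c), $R_j$ subconverges to a function $R$ on the Euclidean ball of radius $10$. It satisfies $|R|\le N$ and $\Delta_0R=\alpha+O(r)$, with $|\alpha|\le C_0(N+r)$. So $R$ is the sum of $\alpha|y|^2/2d$, a harmonic function bounded by $C_0(N+r)$, and a term $O(r)$.

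On the ball of radius $10\sigma$, $R$ is therefore within $C_0\sigma^3N+Cr$ of a quadratic polynomial. It follows that $\limsup N_{j+1}\le C_0\sigma N+Cr$. Requiring $C_0\sigma\le1/8$ proves (14).

For (15), let $\zeta=D^2\eta$. The definitions of $P_j$ and $P_{j+1}$ give

$$Q^+-Q=\int(\psi^+-\psi)\,D^2R\,dy=-\int R\,\Delta_0\zeta\,dy+O(\omega N).$$

By (8), replacing $\Delta_0\zeta\,dy$ by $\Delta\zeta\,dv$ costs $O(\omega N)$. Integrating by parts on $M$ gives

$$Q^+-Q=-\int\zeta\,\Delta R\,dv+O(\omega N).$$

Insert (17), and note that $\int\zeta\,dv=\int\zeta(1-J)\,dv=O(\omega)$. This gives (15), with

$$\mathcal A\,Q=\int\zeta\,(b:Q)\,dv .$$

Finally, $\mathrm{tr}\,\mathcal A=\int b:D^2\eta\,dv=\int(\Delta\eta-\nu)\,dv=\gamma_j$. ∎

**Corollary 8.** Let $|\xi|\le1$ and $l\le j$. Then

$$|Q_j|\le Ce^{C\Omega_j},\qquad N_j\le(C2^{-j}+o(1))e^{C\Omega_j},\qquad|Q_j-Q_l|\le C\Omega e^{C\Omega}+Cr_l.\tag{18}$$

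If $r_{j+1}<\rho(z)\le r_j$, then

$$\Big|F(z)-F(x)-D_uF(x)\,u(z)-\tfrac12r_j^2\,Q_j\big(y_j(z),y_j(z)\big)\Big|\le(C2^{-j}+o(1))\,e^{C\Omega_j}\rho(z)^2.\tag{19}$$

*Proof.* Let $X_j=1+\max_{i\le j}|Q_i|$. Iterating (14) gives $N_j\le C2^{-j}+o(1)X_j$. Then (16) gives $X_{j+1}\le(1+C\omega_j+Cr_j)X_j$. This proves the first two bounds in (18), and summing (16) proves the third.

We have $|F-P_j|\le r_j^2N_j$ at $z$. As $i\to\infty$, $P_i$ converges to the Taylor polynomial of $F$ at $x$ in the chart $u$. In the coordinates $y_i$, the coefficients of $P_{i+1}-P_i$ are $O(r_i^2N_i)$. For $i\ge j$ we have $|y_i(z)|\le C(2/\sigma)^{i-j}$.

So the affine part of $P_j$ differs at $z$ from $F(x)+D_uF(x)u(z)$ by at most $Cr_j^2\sum_{i\ge j}(2\sigma)^{i-j}N_i$. Now use (18) and $\Omega_i\le\Omega_j+o(1)(i-j)$. ∎

## 4 Properties of the Diffusion Maps embedding $\varphi(M)$

**Theorem 9.** There is $C=C(d)$ such that for every $\epsilon\in(0,1)$ there is $\delta=\delta(d,\epsilon)>0$ with the following property. Under Assumptions 1–3, $\varphi=\varphi_{t,m}$ is an embedding, and:

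(a) For every $x\in M$, $\|d\varphi_x\|\le1+\epsilon$ and

$$\big|\log J\varphi(x)+2\mathcal D(x,\sqrt t)\big|\le\epsilon\big(1+\mathcal D(x,\sqrt t)\big).$$

(b) With $\mathcal D_M=\mathcal D_M(\sqrt t)$, the reach of $\varphi(M)$ satisfies

$$\Big(\frac2{\sqrt3}-\epsilon\Big)e^{-C\mathcal D_M}\le\frac\tau{\sqrt t}\le\min\Big\{\frac2{\sqrt3}+\epsilon,\ C\exp\Big(-\frac{2\,\mathcal D_M}{d(d+1)}\Big)\Big\}.$$

The proof occupies this section. We keep $t=1$, an arbitrary point $x$, and the notation of Section 3. Along a sequence with $\delta_n\to0$, we identify the limit space with $\mathbb R^d$ so that $u_n$ converges to the identity.

### 4.1 Bounds on the differential and the pushforward density

Let $L=D_u\varphi(x)$, an $m\times d$ matrix, and write

$$\varphi(z)-\varphi(x)=L\,u(z)+E(z).$$

Suppose $r_{j+1}<\rho(z)\le r_j$. Corollary 8, applied to all unit vectors $\xi$, and (7) give

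$$|E|\le Ce^{C\Omega_j}\rho^2,\qquad|u|\ge(1-o(1))\,e^{-C\Omega_j}\rho.\tag{20}$$

Since $\Omega_j\le o(1)j$, we have $e^{C\Omega_j}\le\rho^{-1/4}$. So, however large $\Omega$ is,

$$|E|\le C\rho^{7/4}\quad\text{and}\quad|E|\le C\rho^{1/2}|u|\qquad(\rho\le1).\tag{21}$$

For a unit vector $w$ and small fixed $s$, this yields

$$Lw=s^{-1}\big(\varphi(u^{-1}(sw))-\varphi(x)\big)+O(s^{3/4}).$$

Apply (5), let $\delta\to0$, and then let $s\to0$. We obtain

$$L^TL=I+o(1),\qquad L_n^T\varphi_n(z_n)\to w\,e^{-|w|^2/8}\ \text{ if }z_n\to w\in\mathbb R^d.\tag{22}$$

If instead $\rho(z_n)\to\infty$, the second limit is $0$.

By (21) and (22), $\varphi(z)\ne\varphi(x)$ when $0<\rho(z)\le c$. By (5), the same holds when $\rho(z)\ge c$. The differential $d\varphi_x=L\,du_x$ is injective. Since $x$ is arbitrary, $\varphi$ is an embedding.

Lemma 5 gives $\|du_x\|\le1+o(1)$, and $J\varphi(x)=(1+o(1))e^{-\Gamma}$. Part (a) now follows from Proposition 6. In particular, DM multiplies a sampling density by $e^{2\mathcal D(x,\sqrt t)}$, up to the error in (a).

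### 4.2 Estimation of the reach

#### 4.2.1 Distant pairs

Fix an integer $l$. In this subsection and the next, $o(1)$ may depend on $l$. Let $\rho(z)\ge r_l$ and $s=\rho(z)^2/8$.

By (5) and (22), the vector $\varphi(z)-\varphi(x)$ has squared length $8(1-e^{-s})+o(1)$. Its tangential part has squared length $8se^{-2s}+o(1)$. Hence

$$q(x,z)^2=\frac{1-e^{-s}-se^{-2s}}{2(1-e^{-s})^2}+o(1).\tag{23}$$

The fraction tends to $3/4$ as $s\to0$. It never exceeds $3/4$. Indeed, that inequality is equivalent to $e^{2s}-4e^s+3+2s\ge0$, and the left side vanishes at $0$ and has derivative $2(e^s-1)^2$.

Thus $q\le\sqrt3/2+o(1)$ for distant pairs. Taking $l$ large and $\rho(z)=r_l$ in (1) also gives $\tau\le2/\sqrt3+\epsilon$.

#### 4.2.2 Nearby pairs

Let $|\xi|=1$. Along a sequence with $\delta_n\to0$, the functions $F$ subconverge to a function $F_\infty$ on $\mathbb R^d$. By (5) and Cauchy–Schwarz, any second difference of $F_\infty$ with step of length $s$ has square at most

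$$4\big(6-8e^{-s^2/8}+2e^{-s^2/2}\big)=\tfrac34s^4+O(s^6).$$

The matrix $Q_l$ converges to an average of $D^2F_\infty$. Therefore $\|Q_l\|\le\sqrt3/2+o(1)$.

For $\rho(z)\le r_l$, estimates (18)–(22) now give

$$|E(z)|\le\tfrac12\Big(\tfrac{\sqrt3}2+C2^{-l}+o(1)\Big)e^{C\Omega}\rho^2,$$

$$|\varphi(z)-\varphi(x)|\ge\big(1-Cr_l^{1/2}-o(1)\big)e^{-C\Omega}\rho .$$

The vector $Lu(z)$ is tangent to the image, so $q(x,z)\le2|E(z)|/|\varphi(z)-\varphi(x)|^2$.

Choose $l$ large in terms of $\epsilon$, and then choose $\delta$ small. Together with (1), (23) and $\Omega\le C\mathcal D+o(1)$, this proves the lower bound in (b).

#### 4.2.3 A large deficit forces a small reach

We show that the determinant of the map that transports Hessians down to $x$ grows like $e^{\sum\gamma_j}$.

Let $G(w)=4e^{-|w|^2/8}$. The 2-jets at $0$ of the translates $G(\cdot-w)$, $|w|<1$, span all 2-jets. Otherwise a nonzero constant coefficient operator would annihilate $G$ on a ball. By analyticity it would do so everywhere, which the Fourier transform rules out.

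So there are finitely many points $w_i$ in the unit ball, and linear forms $c_i(H)$ on symmetric matrices, such that $\sum_ic_i(H)G(\cdot-w_i)$ has gradient $0$ and Hessian $H$ at the origin.

Let $\xi_H$ be the component of $\sum_ic_i(H)\varphi(u^{-1}(w_i))$ normal to $\varphi(M)$ at $\varphi(x)$. Then $|\xi_H|\le C|H|$. By (22), the discarded tangential component is $o(1)|H|$.

Apply Section 3.3 to $F=\langle\xi_H,\varphi\rangle$. For fixed $l$, (5) and (18) give

$$|Q_l-H|\le(Cr_l+o(1))|H|,\qquad N_l\le(C2^{-l}+o(1))|H| .$$

Fix a small $\epsilon_0=\epsilon_0(d)$, and then a large $l=l(d)$. We claim that for all $j\ge l$

$$N_j\le|Q_j|,\qquad r_j|\xi_H|\le\epsilon_02^{l-j}|Q_j|,\qquad|Q_{j+1}|\ge\tfrac34|Q_j|.\tag{24}$$

The first two inequalities hold at $j=l$. Whenever they hold at $j$, (16) gives the third. Then (14) and $\sigma<3/8$ give the first two at $j+1$. This proves the claim.

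Dividing (14) by $|Q_{j+1}|$ and iterating gives $N_j\le(C2^{l-j}+o(1))|Q_j|$. The error in (15) is thus at most $\epsilon_j|Q_j|$, where

$$\epsilon_j=(C\epsilon_0+o(1))2^{l-j}+o(1)\omega_j\qquad(j\ge l).$$

Let $Z_j$ be the linear map $H\mapsto D_u^2P_j=T_j^TQ_jT_j$. It is invertible by (24), and $|\det Z_l|\ge c$. We have $Z_{j+1}H=T_j^TQ_j^+T_j$. So $Z_{j+1}Z_j^{-1}$ is conjugate to the linear map $Q_j\mapsto Q_j^+$, which equals $\mathrm{Id}+\mathcal A_j+O(\epsilon_j)$. Since $\mathrm{tr}\,\mathcal A_j=\gamma_j$,

$$\log|\det Z_{j+1}|-\log|\det Z_j|=\gamma_j+O(\epsilon_j+\omega_j^2).$$

The maps $Z_j$ converge to $Z_\infty:H\mapsto D_u^2F(x)$, and $\sum_{j<l}\gamma_j=o(1)$. By Proposition 6,

$$\log|\det Z_\infty|\ge2\mathcal D-C-o(1)\mathcal D\ge\mathcal D-C.$$

On the other hand, $\xi_H$ is normal, so (1) gives $|F(z)-F(x)|\le|\xi_H|\,|\varphi(z)-\varphi(x)|^2/2\tau$. Letting $z\to x$ yields $\|Z_\infty\|\le C/\tau$. Hence

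$$(C/\tau)^{d(d+1)/2}\ge e^{\mathcal D-C}.$$

Taking the supremum over $x$ completes the proof of Theorem 9. ∎

### 4.3 Manifolds with a lower bound on the injectivity radius

**Corollary 10.** For all $\epsilon,\iota>0$ there are $t_0(d,\kappa,\iota,\epsilon)>0$ and $A(d,\epsilon)$ with the following property. Suppose that $M$ has injectivity radius at least $\iota$, that $t\le t_0$, and that $m\ge A\,\mathrm{Vol}(M)\,t^{-d/2}$. Then $\varphi_{t,m}$ is an embedding, the singular values of $d\varphi$ lie in $[1-\epsilon,1+\epsilon]$, and

$$\big|\tau/\sqrt t-2/\sqrt3\big|\le\epsilon .$$

*Proof.* By Anderson and Cheeger [5], the metric has uniform $C^{0,1/2}$ bounds in harmonic charts of uniform size. Thus $\theta(x,r)$ and $\mathcal D_M(r)$ are at most $C(d,\kappa,\iota)\sqrt r$ for small $r$. Apply Theorem 9 and (6). The lower bound on the singular values follows from their upper bound and the lower bound on their product. ∎

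A submanifold of Euclidean space with reach at least $\tau_{\min}$ satisfies these hypotheses, with $\kappa$ and $\iota$ determined by $\tau_{\min}$. So the corollary covers the whole class of [9].

## 5 Characterizing the well behaved families

### 5.1 A necessary and sufficient condition

Let $\mathcal F$ be a *noncollapsed family*. This means that its members share the dimension $d$, the Ricci bound $\kappa$, an upper bound on diameter and a positive lower bound on volume. In this section constants may depend on $\mathcal F$. Consider three properties.

* **(V) Volume.** $\sup_{M\in\mathcal F}\mathcal D_M(1)<\infty$.
* **(D) Distortion.** For some $t$, $m$ and $c>0$, every $M\in\mathcal F$ satisfies $|d\varphi_{t,m}(w)|\ge c|w|$ for all tangent vectors $w$.
* **(R) Reach.** There are $c,t_0,A>0$ such that $\varphi_{t,m}$ is an embedding with reach at least $c\sqrt t$ for all $M\in\mathcal F$, $t\le t_0$ and $m\ge At^{-d/2}$.

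The upper bound matching (D) is automatic, by (3). We first show that each property supplies Assumption 2. Blow-up arguments for bi-Lipschitz eigenmaps, like the one used here for (D), appear in [23, 24].

**Lemma 11.** Each of (V), (D) and (R) implies that $\sup_{M\in\mathcal F,\,x\in M}\theta(x,r)\to0$ as $r\to0$.

*Proof.* For (V), use (2). For the other two properties, suppose that the conclusion fails. By monotonicity and volume convergence, some limit space of $\mathcal F$ has a point of volume density less than $1$.

A tangent cone $(Y,o)$ at that point is a metric cone [12]. It has the form $Y=\mathbb R^k\times Y'$, where $k<d$ and $Y'$ is a nontrivial cone containing no line. By a diagonal argument, $Y$ is the limit of $(M_n,s_n^{-2}g_n,x_n)$, with $M_n\in\mathcal F$ and $s_n\to0$.

We use two known facts about such cones. First, every Lipschitz harmonic function on $Y$ is an affine function of the $\mathbb R^k$ coordinate. This follows from separation of variables and Obata rigidity; see [13, Section 7] and [27]. Second, $K(2,o,\cdot)$ is a positive multiple of $e^{-\mathrm{dist}(o,\cdot)^2/8}$ [17].

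*Assume (D).* By (3), the maps $(\varphi_n-\varphi_n(x_n))/s_n$ are uniformly Lipschitz in the rescaled metrics, and their Laplacians tend to $0$. They subconverge to a Lipschitz harmonic map $Y\to\mathbb R^m$.

The Gram matrix of the gradients of its components is constant, of rank at most $k$. By Lemma 1(c), it is an $L^1$ limit of matrices with $d$ eigenvalues at least $c^2$. This contradicts $k<d$.

*Assume (R).* Let $\varphi_n$ be the time-one DM of the rescaled manifold, with $m_n$ so large that (R) applies and $\lambda_{m_n+1}\to\infty$. Its image has reach at least $c$.

By (4) and Lemma 1(b), the functions $F_n=\langle\varphi_n(x_n),\varphi_n\rangle$ converge to $c_d^2K(2,o,\cdot)$. So $F_n$ has a local maximum at a point $x_n'\to o$. The vector $\varphi_n(x_n)$ is then normal to the image at $\varphi_n(x_n')$, and (1) gives

$$F_n(x_n')-F_n(z)\le C|\varphi_n(z)-\varphi_n(x_n')|^2\qquad(z\in M_n).$$

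Let $z_s$ be the point at distance $s\le1$ from $o$ on a fixed ray of $\{0\}\times Y'$, and let $z_{s,n}\to z_s$. For large $n$, the last inequality gives $|\varphi_n(z_{s,n})-\varphi_n(x_n)|\ge c's$, with $c'>0$ independent of $s$. Choose a unit vector $\xi$ in the direction of this difference.

Now let $s\to0$ slowly with $n$, and magnify distances by $1/s$. The spaces still converge to $Y$, because $Y$ is a cone. By (3), the functions $\langle\xi,\varphi_n-\varphi_n(x_n)\rangle/s$ subconverge to a Lipschitz harmonic function $f$ with $f(z_1)-f(o)\ge c'$. But $z_1$ and $o$ have the same $\mathbb R^k$ coordinate, a contradiction. ∎

**Theorem 12.** For a noncollapsed family $\mathcal F$, properties (V), (D) and (R) are equivalent.

Moreover, the following two statements are equivalent.

* (V₀) $\sup_{M\in\mathcal F}\mathcal D_M(r)\to0$ as $r\to0$.
* (D₀) For each $\epsilon>0$ there are $t_0,A>0$ such that the singular values of $d\varphi_{t,m}$ lie in $[1-\epsilon,1+\epsilon]$ for all $M\in\mathcal F$, $t\le t_0$ and $m\ge At^{-d/2}$.

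When they hold, $t_0$ and $A$ can be chosen so that also $|\tau/\sqrt t-2/\sqrt3|\le\epsilon$.

*Proof.* We have

$$\mathcal D_M(r)\le\mathcal D_M(1)\le\mathcal D_M(r)+\log(1/r)\qquad(r\le1).\tag{25}$$

So (V₀) implies (V), and clearly (D₀) implies (D). Volumes in $\mathcal F$ are bounded above. Under any of the five properties, Lemma 11 and (6) therefore show that Theorem 9 applies to all of $\mathcal F$, for all $t\le t_0(\epsilon)$ and $m\ge A(\epsilon)t^{-d/2}$.

Given (V), parts (a) and (b) of that theorem yield (D) and (R). Given (R), the upper bound in (b) at one small $t$ bounds $\mathcal D_M(\sqrt t)$, and (25) gives (V).

Suppose that (D) holds for $(t,m)$. For $t'\le t$ and $m'\ge m$, the definition of DM gives

$$|d\varphi_{t',m'}(w)|\ge(t'/t)^{\frac{d+2}4}|d\varphi_{t,m}(w)| .$$

Fix $(t',m')$ to which Theorem 9 applies. Part (a) bounds $\mathcal D_M(\sqrt{t'})$, which gives (V).

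Finally, (a) shows that (V₀) and (D₀) are equivalent, and (b) gives the value of the reach. ∎

### 5.2 Remarks and discussion

**Remark 1 (Embedding dimension).** We have

$$\int_M|d\varphi_{t,m}|^2=Ct^{\frac{d+2}2}\sum_{i\le m}\lambda_ie^{-2\lambda_it}\le Cmt^{d/2}.$$

An almost isometric $\varphi_{t,m}$ therefore needs $m\ge c\,\mathrm{Vol}(M)\,t^{-d/2}$. The order in (6) is optimal.

**Remark 2 (Tangent space estimation).** Assume (V), fix $t$ and $m$ to which Theorem 9 applies, and sample from a density bounded above and below. The points $\varphi(X_i)$ then satisfy the reach and density hypotheses of the $C^2$ model of [1], uniformly over $\mathcal F$. The tangent spaces of $\varphi(M)$ can be estimated from them at rate $(\log n/n)^{1/d}$. This holds even if the members of $\mathcal F$ have no common curvature bound. The statement concerns the exact eigenfunctions; we do not study the error of the sample eigenvectors.

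**Remark 3 (What remains open).** The two exponents in Theorem 9(b) do not match. Also, (R) asks for a reach bound at all small $t$. A bound at a single $t$ suffices when Assumptions 1–3 hold there, but we have not shown that it suffices in general.

## 6 Conclusion

For noncollapsed manifolds with a lower Ricci bound, the small-time distortion and reach of the DM embedding are governed by the same intrinsic quantity $\mathcal D$. Both are controlled exactly when $\mathcal D$ is bounded. When $\mathcal D$ vanishes uniformly at small scales, the embedding is almost isometric with order $\mathrm{Vol}(M)\,t^{-d/2}$ coordinates, and

$$\tau=(1+o(1))\,2\sqrt{t/3}.$$

## References

[1] E. Aamari, C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47 (2019).

[2] L. Ambrosio, S. Honda. Local spectral convergence in RCD\*(K,N) spaces. *Nonlinear Anal.* 177 (2018).

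[3] L. Ambrosio, S. Honda, J. Portegies, D. Tewodrose. Embedding of RCD\*(K,N) spaces in $L^2$ via eigenfunctions. *J. Funct. Anal.* 280 (2021).

[4] L. Ambrosio, S. Honda, D. Tewodrose. Short-time behavior of the heat kernel and Weyl's law on RCD\*(K,N) spaces. *Ann. Global Anal. Geom.* 53 (2018).

[5] M. Anderson, J. Cheeger. $C^\alpha$-compactness for manifolds with Ricci curvature and injectivity radius bounded below. *J. Differential Geom.* 35 (1992).

[6] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[7] J. Bates. The embedding dimension of Laplacian eigenfunction maps. *Appl. Comput. Harmon. Anal.* 37 (2014).

[8] P. Bérard, G. Besson, S. Gallot. Embedding Riemannian manifolds by their heat kernel. *Geom. Funct. Anal.* 4 (1994).

[9] W. Bo, M. Meilă. How well behaved is finite dimensional Diffusion Maps embedding? arXiv:2412.03992.

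[10] E. Bruè, A. Naber, D. Semola. Boundary regularity and stability for spaces with Ricci bounded below. *Invent. Math.* 228 (2022).

[11] L. Caffarelli. Interior a priori estimates for solutions of fully non-linear equations. *Ann. of Math.* 130 (1989).

[12] J. Cheeger, T. Colding. On the structure of spaces with Ricci curvature bounded below I. *J. Differential Geom.* 46 (1997).

[13] J. Cheeger, W. Jiang, A. Naber. Rectifiability of singular sets of noncollapsed limit spaces with Ricci curvature bounded below. *Ann. of Math.* 193 (2021).

[14] J. Cheeger, A. Naber. Regularity of Einstein manifolds and the codimension 4 conjecture. *Ann. of Math.* 182 (2015).

[15] R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21 (2006).

[16] T. Colding. Ricci curvature and volume convergence. *Ann. of Math.* 145 (1997).

[17] Y. Ding. Heat kernels and Green's functions on limit spaces. *Comm. Anal. Geom.* 10 (2002).

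[18] H. Dong, S. Kim. On $C^1$, $C^2$, and weak type-(1,1) estimates for linear elliptic operators. *Comm. Partial Differential Equations* 42 (2017).

[19] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93 (1959).

[20] R. Feng, D. Yao, R. Adler. Critical radii and suprema of random waves over Riemannian manifolds. Preprint, 2025.

[21] N. García Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.

[22] S. Honda, Y. Peng. A note on the topological stability theorem from RCD spaces to Riemannian manifolds. *Manuscripta Math.* 172 (2023).

[23] S. Honda, Y. Sire. Sobolev mappings between RCD spaces and applications to harmonic maps: a heat kernel approach. *J. Geom. Anal.* 33 (2023).

[24] S. Honda, R. Zhang. Regularity and structure of spaces with synthetic Ricci bounds and positive injectivity radius. arXiv:2608.16021.

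[25] R. Jiang. Cheeger-harmonic functions in metric measure spaces revisited. *J. Funct. Anal.* 266 (2014).

[26] W. Jiang, A. Naber. $L^2$ curvature bounds on manifolds with bounded Ricci curvature. *Ann. of Math.* 193 (2021).

[27] C. Ketterer. Obata's rigidity theorem for metric measure spaces. *Anal. Geom. Metr. Spaces* 3 (2015).

[28] P. Li, S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156 (1986).

[29] V. Maz'ya, R. McOwen. Differentiability of solutions to second-order elliptic equations via dynamical systems. *J. Differential Equations* 250 (2011).

[30] P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39 (2008).

[31] P. Petersen, G. Wei, R. Ye. Controlled geometry via smoothing. *Comment. Math. Helv.* 74 (1999).

[32] J. Portegies. Embeddings of Riemannian manifolds with heat kernels and eigenfunctions. *Comm. Pure Appl. Math.* 69 (2016).

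[33] L. Saloff-Coste. *Aspects of Sobolev-Type Inequalities.* Cambridge University Press, 2002.

[34] X. Wang, K. Zhu. Isometric embeddings via heat kernel. *J. Differential Geom.* 99 (2015).

## A Appendix

### A.1 Proof of Lemma 2

The hypotheses give a uniform Sobolev inequality for functions supported in $B_R$ [33]. Moser iteration then yields (c), also with $B_{3R/4}$ in place of $B_{R/2}$. It also shows that the Dirichlet Green operator of $B_R$ is bounded from $L^{d+1}$ to $L^\infty$. By duality, that operator is bounded from $L^1$ to $L^p$.

Hence $f=f_1+f_2$, with $f_1$ harmonic and $\|f_2\|_{L^p(B_R)}\le C\|\Delta f\|_{L^1(B_R)}$. By (c) and the Cheng–Yau gradient estimate,

$$\sup_{B_{R/2}}(|f_1|+|\nabla f_1|)\le C\|f_1\|_{L^1(B_R)}.$$

This gives (a). It also gives (b), with $\alpha=f_1(x)$, because $\mathrm{Vol}\,B_s\ge cs^d$. ∎

### A.2 Proof of Lemma 4

By Lemma 1 and a diagonal argument, there are radii $R=R(\delta)\to\infty$ and harmonic maps $u$ on $B(x,4R)$ that approximate Euclidean coordinates. Normalize them so that $u(x)=0$ and $A_1=I$. If $R$ grows slowly enough, then for all $z\in B(x,10)$, all $f=\langle\xi,u\rangle$ with $\xi\ne0$, and all $r\in[1,R]$,

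$$\mathrm{avg}_{B(z,2r)}|\nabla f|^2<2\,\mathrm{avg}_{B(z,r)}|\nabla f|^2.\tag{26}$$

We claim that (26) holds for all $r\le1$ when $\delta$ is small. Otherwise take counterexamples with $\delta_n\to0$, and in each take the largest $r<1$ at which (26) fails. At that radius the two sides are equal and positive.

Rescale so that $r=1$, $f(z)=0$ and $\mathrm{avg}_{B(z,1)}|\nabla f|^2=1$. By (26) at larger radii and the mean value inequality, the functions are locally bounded. By Lemma 1, they subconverge to a harmonic function on $\mathbb R^d$ with $\mathrm{avg}_{B(0,2^k)}|\nabla f|^2\le2^k$ for all $k\ge0$. Such a function is linear. The ratio of the averages at radii $2$ and $1$ therefore tends to $1$. But it equals $2$, a contradiction.

With (26) known at all radii, the same argument shows that every normalized blow-up, at any center in $B(x,10)$, is a linear function with unit gradient. Applied to all $\xi$, this gives the convergence to a linear isometry.

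If $z\ne z'$ lie in $B(x,10)$, the blow-up at $z$ at scale $\min\{1,\mathrm{dist}(z,z')\}$ shows that $u(z)\ne u(z')$. Finally, (26) bounds $\mathrm{avg}_{B(z,r)}|\nabla f|^2$ below by a positive multiple of $r$. If $\nabla f(z)=0$, this average would be $O(r^2)$. So $du_z$ is invertible. ∎

### A.3 Example of a rounded cone

Consider the metric $dr^2+f(r)^2d\phi^2$ for $r\le1$, with $f(0)=0$ and $f'(r)=1-\theta_0\chi(r/s)$. Here $\theta_0$ and $s$ are small. The function $\chi$ is smooth and nondecreasing, vanishes near $0$, and equals $1$ on $[1,\infty)$. This is a cone of angle $2\pi(1-\theta_0)$ whose tip $o$ is rounded at scale $s$. Close it up to a convex surface of revolution, with uniformly bounded geometry for $r\ge1/2$.

The cone part is $(1+O(\theta_0))$-bi-Lipschitz to a flat disc. So Assumptions 1 and 2 hold with $\kappa=0$ for small $\theta_0$ and $t$, uniformly in $s$. Choose $m$ by (6).

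*Fixed $\theta_0$.* Direct integration gives $\theta(o,r)\ge\theta_0/2$ for $4s\le r\le1$. By Theorem 9(b),

$$\tau\le C\sqrt t\,\big(4s/\sqrt t\big)^{\theta_0/6}\to0\qquad(s\to0).$$

Thus nonnegative curvature and almost Euclidean balls do not suffice to control the reach.

*The case $\theta_0=\sqrt s$.* At every point, $\theta(z,r)\le C\theta_0\min\{1,r^2/s^2\}+Cr^2$. Hence $\mathcal D_M(r)\le C\sqrt r$ uniformly in $s$, and $\tau=(1+o(1))\,2\sqrt{t/3}$ uniformly.

Yet the curvature reaches order $s^{-3/2}$. Two geodesics of length $O(\sqrt s)$ with the same endpoints pass on opposite sides of the tip, so the injectivity radius tends to $0$. Condition (V₀) is therefore strictly weaker than the hypotheses of [9] and [32].
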